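# Convergent algorithms for the multi-valued split equality problem without the endpoint condition: a dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A,B$ be bounded linear operators between separable Hilbert spaces, and let $R_1,R_2$ be quasi-nonexpansive multi-valued mappings. The split equality problem (SEP) asks for $x\in R_1x$ and $y\in R_2y$ with $Ax=By$. We determine when this problem and its multiple-sets version (MSSEP) can be solved, without the endpoint condition, by an algorithm that sees the mappings only through their values. For demi-closed convex-valued mappings with a nonempty convex solution set, a convergent algorithm exists if and only if the subspace $\{Ax=By\}$ is finite-dimensional.

If this subspace is infinite-dimensional, then for every algorithm, even a randomized one, there is a consistent pair of nonexpansive, semi-compact mappings with convex fixed point sets on which it almost surely fails to converge weakly to a solution. If the algorithm reads the values through metric projections, the values can be taken compact. For the same operators, normalized, and quasi-nonexpansive mappings whose values have at most $m\ge2$ points, reaching a small residual $\varepsilon$ takes $m^{\Theta(\Delta^2/\varepsilon^2)}$ evaluations in the worst case, where $\Delta$ bounds the norm of a solution.

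**Keywords:** split equality problem; multi-valued nonexpansive mapping; endpoint condition; randomized algorithms; lower bounds

## 1 Introduction and preliminaries

All Hilbert spaces in this paper are real and separable. For such a space $E$, let $CB(E)$ be the family of its nonempty closed bounded subsets, with the Hausdorff distance
$$\tilde H(C,D)=\max\Big\{\sup_{x\in C}d(x,D),\ \sup_{y\in D}d(y,C)\Big\}.$$
For a closed convex set $K$, we write $P_K$ for the metric projection and $\sigma_K(\zeta)=\sup_{x\in K}\langle\zeta,x\rangle$ for the support function.

**Definition 1.1** Let $R:E\to CB(E)$ and $\operatorname{Fix}(R)=\{p:p\in Rp\}$. We say that $R$

(i) is *nonexpansive* if $\tilde H(Rx,Ry)\le\|x-y\|$ for all $x,y$, and is a *$\kappa$-contraction* if this holds with a factor $\kappa<1$ on the right;

(ii) is *quasi-nonexpansive* if $\operatorname{Fix}(R)\neq\emptyset$ and $\tilde H(Rx,Rp)\le\|x-p\|$ for all $x\in E$ and $p\in\operatorname{Fix}(R)$;

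(iii) satisfies the *endpoint condition* if $Rp=\{p\}$ for all $p\in\operatorname{Fix}(R)$.

The split feasibility problem goes back to Censor and Elfving [2], its multiple-sets form to Censor *et al.* [3], and the split equality problem to Moudafi [4]. To avoid projecting onto the constraint sets, Wu, Chen and Shi [1] described these sets as fixed point sets. Given bounded linear operators $A:H_1\to H_3$, $B:H_2\to H_3$ and quasi-nonexpansive mappings $R_i:H_i\to CB(H_i)$, their SEP is to find
$$x\in\operatorname{Fix}(R_1),\quad y\in\operatorname{Fix}(R_2)\quad\text{with } Ax=By. \tag{1.1}$$
Their MSSEP is to find
$$x\in\bigcap_{j=1}^N\operatorname{Fix}(R_1^j),\quad y\in\bigcap_{j=1}^N\operatorname{Fix}(R_2^j)\quad\text{with } Ax=By. \tag{1.2}$$
In both cases $\Gamma$ denotes the solution set. Put $H=H_1\times H_2$, $G(x,y)=Ax-By$ and $R(x,y)=R_1x\times R_2y$. The iteration of [1] is
$$u_n=w_n-\gamma G^*Gw_n,\qquad w_{n+1}=\alpha_nu_n+(1-\alpha_n)v_n,\qquad v_n\in Ru_n. \tag{1.3}$$
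It is stated there to converge weakly for demi-closed mappings, and strongly if they are also semi-compact.

The proof uses $\|v_n-p\|\le\tilde H(Ru_n,Rp)$ for $p\in\Gamma$. This holds under the endpoint condition, which is not assumed in [1]. Without it the statement is false. Take $A=B=I$ on $\mathbb R$, $R_1=R_2\equiv[-1,1]$, $w_0=0$, $\alpha_n=1/2$ and $v_n=(-1)^n(1,1)$; then $\{w_n\}$ oscillates. In this example a better choice of $v_n$ removes the difficulty. The real question is whether *some* rule for choosing $v_n$, or some entirely different algorithm, solves the problem under the hypotheses of [1].

The endpoint condition is a familiar obstacle. Nadler's iteration [5] does not need it for a single contraction. For nonexpansive mappings, Pietramala [6] showed that Browder's convergence theorem does not carry over unchanged. Song and Wang [7] used the condition for Mann and Ishikawa iterations, and Shahzad and Zegeye [8] replaced it by a hypothesis on the nearest-point mapping. These works concern particular schemes. As for arbitrary algorithms, Neumann [9] showed that finding a fixed point of a single-valued nonexpansive self-mapping of the Hilbert ball is exactly as hard as computing one limit. Vlatakis-Gkaragkounis and Xiong [10] proved that a computational form of Nadler's theorem is CLS-complete. Neither result excludes a convergent method.

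This paper answers the question for every pair $A,B$. For demi-closed convex-valued mappings with $\Gamma$ nonempty and convex, a convergent algorithm exists exactly when $\dim\ker G<\infty$ (Theorem 3.3). When $\dim\ker G=\infty$, we prove the following.

* Every algorithm fails almost surely on some consistent pair of nonexpansive, demi-closed, semi-compact mappings with convex fixed point sets and convex values of arbitrarily small diameter. If the algorithm uses projections onto the values, these can be compact (Theorem 2.6).
* If $A,B\ne0$, algorithms using projections fail even for contractions with compact convex values and an arbitrarily small constant (Theorem 2.7).
* For quasi-nonexpansive mappings whose values are completely known and have at most $m\ge2$ points, the cost of an $\varepsilon$-solution is exponential in $\varepsilon^{-2}\log m$ (Theorem 4.2).

These are worst-case statements about black-box access. The bad mappings depend on the algorithm, but not on its random choices. The nonexistence theorems do not cover compact values that are revealed in full.

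Several ingredients have precedents. Hiding information in unexplored directions is the resisting-oracle idea of Nemirovsky and Yudin [11]. The logical obstruction is related to the fact that one limit does not suffice to select a cluster point [12]. Our treatment of randomness is in the spirit of the measure arguments of Jockusch and Soare [13]. Counting successive limits is the viewpoint of [14].

We end this section with the definitions and facts needed later.

**Definition 1.2** A mapping $R:E\to CB(E)$ is *demi-closed* (at the origin) if $x_n\rightharpoonup x$ and $d(x_n,Rx_n)\to0$ imply $x\in Rx$. It is *semi-compact* if every bounded sequence with $d(x_n,Rx_n)\to0$ has a strongly convergent subsequence. An instance of (1.1) or (1.2) is *admissible* if all its mappings are quasi-nonexpansive, demi-closed and convex-valued, and $\Gamma$ is nonempty and convex.

The first lemma is the computation of [1, Lemma 2.2], with the missing hypothesis made explicit.

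**Lemma 1.3** *Let $Gp=0$, $\gamma>0$, $\alpha\in(0,1)$, $u=w-\gamma G^*Gw$ and $w^+=\alpha u+(1-\alpha)v$. If $\|v-p\|\le\|u-p\|$, then*
$$\|w^+-p\|^2\le\|w-p\|^2-\gamma(2-\gamma\|G\|^2)\|Gw\|^2-\alpha(1-\alpha)\|u-v\|^2 .$$

*Proof* Combine the identities
$$\|u-p\|^2=\|w-p\|^2-2\gamma\|Gw\|^2+\gamma^2\|G^*Gw\|^2,$$
$$\|w^+-p\|^2=\alpha\|u-p\|^2+(1-\alpha)\|v-p\|^2-\alpha(1-\alpha)\|u-v\|^2.\qquad\square$$

**Lemma 1.4** [15] *Let $M,C$ be nonempty convex subsets of a Hilbert space, with $M$ weakly compact. If $\phi:M\times C\to\mathbb R$ is convex and weakly lower semicontinuous in the first variable, and affine and continuous in the second, then $\min_M\sup_C\phi=\sup_C\min_M\phi$.*

## 2 Nonexistence of iterative algorithms for SEP

In this section we assume that $\dim\ker G=\infty$ and show that no scheme of the following general form solves SEP (1.1).

**Algorithm 2.1** The spaces and the operators $A,B$ are known. A random seed $\omega$ is drawn from a probability space. At step $n=1,2,\dots$ the algorithm poses one query, receives the answer, and outputs $w_n=(x_n,y_n)\in H$. There are two types of algorithm.

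(P) A query is a triple $(i,x,z)$ with $x,z\in H_i$, and the answer is $P_{R_ix}z$.

(V) A query is a pair $(i,x)$ with $x\in H_i$, and the answer is the whole set $R_ix$.

Queries and outputs are arbitrary measurable functions of $\omega$ and of the answers received so far, defined for all possible answers. The spaces $H_i$ and $CB(H_i)$ carry their Borel $\sigma$-algebras. For the MSSEP, a query also names the index $j$.

Memory and computation are unrestricted. A method with inner loops fits the model by repeating its last output. Type (P), used only for convex values, includes Mann, Halpern, inertial and hybrid schemes that select the point of a value nearest to the current iterate or to the previous selection. A scheme claimed to converge for every selection must in particular converge for these.

An instance *defeats* an algorithm if, with probability one, $\{w_n\}$ does not converge weakly to a point of $\Gamma$. We construct such instances through four lemmas.

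**Lemma 2.2** *After exchanging $(H_1,A)$ and $(H_2,B)$ if necessary, there is an infinite-dimensional closed subspace $X\subseteq\ker G$ whose coordinate maps $U_i:X\to H_i$ satisfy $AU_1=BU_2$ and the following:*

(1) *$\|U_1\xi\|\ge\|\xi\|/\sqrt2$ on $X$, and there is a unit vector $e_1\perp U_1X$;*

(2) *either $U_2$ is compact, or it is bounded below and there is a unit vector $e_2\perp U_2X$;*

(3) *if $A\ne0$ and $B\neq0$, then $Ae_1\notin AU_1X$.*

*Proof* Suppose that $\dim\ker A=\infty$. Choose a unit vector $e_1$, with $Ae_1\ne0$ if $A\neq0$, and take $X=(\ker A\cap e_1^\perp)\times\{0\}$. The case $\dim\ker B=\infty$ is symmetric.

Otherwise $V_0=\ker G\ominus(\ker A\times\ker B)$ is infinite-dimensional, and $(x,y)\mapsto Ax=By$ is injective on $V_0$. The coordinate maps of $V_0$ satisfy $\pi_1^*\pi_1+\pi_2^*\pi_2=I$. By the spectral theorem one of them, say $\pi_1$, satisfies $\|\pi_1w\|^2\ge\|w\|^2/2$ on an infinite-dimensional closed subspace $V$. If $\pi_2|_V$ is not compact, it is bounded below on an infinite-dimensional closed subspace, and we replace $V$ by that subspace.

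Let $X$ be a closed subspace of codimension one in $V$. Whenever $\pi_i|_V$ is bounded below, choose a unit vector $e_i\in\pi_iV\ominus\pi_iX$. Property (3) follows from the injectivity of $A\pi_1$ on $V$. □

Let $\mathcal K=\{(q,l)\in\mathbb N^2:1\le l\le q\}$, and call the indices with a given $q$ the *$q$th block*. Identify $X$ isometrically with $\ell_2(\mathcal K)\oplus\ell_2$. Write $\xi_k$, $k\in\mathcal K$, for the coordinates in the first summand, and $\{b_j\}_{j\ge1}$ for the standard basis of the second.

Put $\mathcal E=\mathcal K\times\mathbb N$. Fix $\theta\in(0,1]$ and positive numbers $\rho_k$ ($k\in\mathcal K$) and $\delta_\eta$ ($\eta\in\mathcal E$) with $\sum\rho_k\le\theta/2$ and $\sum\delta_\eta\le\theta/2$. Let $\mathbb B=\{\xi\in X:\|\xi\|\le\theta\}$, and define the compact convex sets
$$S=\{s\in\ell_2(\mathcal K):|s_k|\le\rho_k\text{ for all }k\},\qquad W=\Big\{\sum_j\lambda_jb_j:|\lambda_j|\le2^{-j}\Big\}.$$

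We regard $\eta=(k,t)\in\mathcal E$ as the equation $s_k=(-1)^t\rho_k$. These equations contradict one another. They will be cancelled a few at a time, and each cancellation will be visible only in one direction $b_j$.

A *schedule* $\tau$ consists of finite sets $\emptyset=D_0\subseteq D_1\subseteq\cdots\subseteq\mathcal E$, with union $D$, and an injection $j:D\to\mathbb N$. Its truncation $\tau|n$ replaces $D_m$ by $D_n$ for $m>n$ and restricts $j$ to $D_n$. Put $h_\eta=b_{j(\eta)}$ for $\eta\in D$ and $h_\eta=0$ otherwise. For $s\in S$ and $\xi\in X$ define
$$c_m=\sum_{\eta\in D_m}\delta_\eta h_\eta,\qquad \varphi_m(s)=\frac12\sum_{\eta=(k,t)\notin D_m}\delta_\eta^2\big(s_k-(-1)^t\rho_k\big)^2,$$
$$\Phi_m(\xi,s)=\varphi_m(s)+\|\xi-s-c_m\|^2 .$$
Define $c_\infty$ and $\varphi_\infty$ in the same way with $D$ in place of $D_m$. Finally, set
$$f_\tau(\xi)=\min\Big\{1,\inf_{m\ge0,\ s\in S}\Phi_m(\xi,s)^{1/2}\Big\},\qquad K_\tau=S+\sum_{\eta\in\mathcal E}\delta_\eta\operatorname{conv}(W\cup\{h_\eta\}),$$
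$$Z_\tau=c_\infty+\{s\in S: s_k=(-1)^t\rho_k\text{ for all }(k,t)\notin D\}.$$

**Lemma 2.3** *Let $\tau$ be a schedule and $n\ge0$.*

(1) *The sets $Z_\tau\subseteq K_\tau$ are compact and convex, and $K_\tau\subseteq\mathbb B$.*

(2) *The function $f_\tau$ is $1$-Lipschitz and its zero set is $Z_\tau$. Every sequence on which $f_\tau$ tends to $0$ has a subsequence converging strongly to a point of $Z_\tau$.*

(3) *If $\langle\xi,h_\eta\rangle\le\delta_\eta/4$ for all $\eta\in D\setminus D_n$, then $f_\tau(\xi)=f_{\tau|n}(\xi)$.*

(4) *We have $K_{\tau|n}\subseteq K_\tau$. If $\langle\zeta,h_\eta\rangle\le\sigma_W(\zeta)$ for all $\eta\in D\setminus D_n$, then $\sigma_{K_\tau}(\zeta)=\sigma_{K_{\tau|n}}(\zeta)$.*

*Proof* (1) The set $K_\tau$ is a continuous affine image of a product of compact convex sets. It contains $S+c_\infty$, and its elements have norm at most $\sum\rho_k+\sum\delta_\eta\le\theta$. The set $Z_\tau$ is closed and convex in $S+c_\infty$.

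(2) Each $\Phi_m(\cdot,s)^{1/2}$ is $1$-Lipschitz, and hence so is $f_\tau$. If $s+c_\infty\in Z_\tau$, then $\Phi_m(s+c_\infty,s)\to\varphi_\infty(s)=0$. Thus $f_\tau$ vanishes on $Z_\tau$.

Now let $f_\tau(\xi^{(r)})\to0$, and choose $m_r,s^{(r)}$ with $\Phi_{m_r}(\xi^{(r)},s^{(r)})\to0$. Each $\varphi_m$ has a positive minimum on $S$, since the finite set $D_m$ omits two contradictory equations. Hence $m_r\to\infty$. Along a subsequence $s^{(r)}\to s\in S$, and then $\xi^{(r)}\to s+c_\infty$. As $\varphi_\infty$ is continuous and $\varphi_\infty\le\varphi_m$, we get $\varphi_\infty(s)=0$, that is, $s+c_\infty\in Z_\tau$. Constant sequences show that $f_\tau$ has no other zeros.

(3) Let $m>n$. The vectors $h_\eta$, $\eta\in D_m\setminus D_n$, are orthonormal and orthogonal to $s+c_n$. Also $|s_k\pm\rho_k|\le1$. Therefore
$$\Phi_m(\xi,s)-\Phi_n(\xi,s)\ge\sum_{\eta\in D_m\setminus D_n}\Big(-\tfrac12\delta_\eta^2+\delta_\eta^2-2\delta_\eta\langle\xi,h_\eta\rangle\Big)\ge0 .$$
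So the indices $m>n$ do not affect the infimum.

(4) The inclusion holds because $0\in W$. The rest follows from
$$\sigma_{K_\tau}(\zeta)=\sigma_S(\zeta)+\sum_\eta\delta_\eta\max\{\sigma_W(\zeta),\langle\zeta,h_\eta\rangle\}.\qquad\square$$

When $U_i$ is bounded below, put $U_i^\dagger=U_i^{-1}P_{U_iX}$ and $\beta_i=1/\|U_i^\dagger\|$. We define three families of instances, each indexed by the schedules.

*Families I and II.* Take $K=K_\tau$ in Family I and $K=\mathbb B$ in Family II. If $U_i$ is bounded below, set
$$R_ix=U_iK+g_i(x)e_i,\qquad g_i(x)=\big(\langle x,e_i\rangle^2+\beta_i^2f_\tau(U_i^\dagger x)^2\big)^{1/2}. \tag{2.1}$$
If $U_2$ is compact, set $R_2\equiv U_2\mathbb B$, which is a compact convex set.

*Family III.* Here we assume $A,B\ne0$ and fix $\kappa\in(0,1)$. Set
$$R_1x=U_1K_\tau+\kappa\beta_1f_\tau(U_1^\dagger x)e_1,\qquad R_2\equiv U_2K_\tau. \tag{2.2}$$

All values are closed and convex, of diameter at most $2\theta$. In Families I and III they are compact.

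**Lemma 2.4** *Suppose that $Z_\tau\ne\emptyset$. In each family the instance is admissible, both mappings are semi-compact, and*
$$U_1^\dagger x\in Z_\tau\quad\text{for all }(x,y)\in\Gamma. \tag{2.3}$$
*In Families I and II the mappings are nonexpansive and have convex fixed point sets. In Family III they are $\kappa$-contractions with relatively compact ranges.*

*Proof* Consider (2.1) and drop the index $i$. Since $e\perp UX$,
$$|g(x)-g(x')|^2\le\langle x-x',e\rangle^2+\|P_{UX}(x-x')\|^2\le\|x-x'\|^2 .$$
So the mapping is nonexpansive. Since $Z_\tau\subseteq K$, every point of $UZ_\tau+[0,\infty)e$ is fixed.

Let $\{x_n\}$ be bounded with $d(x_n,Rx_n)\to0$. Write $x_n=U\xi^{(n)}+\lambda_ne+x_n^\perp$, where $x_n^\perp$ is orthogonal to $UX$ and to $e$. Then $x_n^\perp\to0$ and $g(x_n)-\lambda_n\to0$. Consequently
$$\beta^2f_\tau(\xi^{(n)})^2=(g(x_n)-\lambda_n)(g(x_n)+\lambda_n)\to0 .$$
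By Lemma 2.3(2) and $g\ge0$, a subsequence of $\{x_n\}$ converges strongly to a point of $UZ_\tau+[0,\infty)e$. This proves semi-compactness, demi-closedness and
$$\operatorname{Fix}(R)=UZ_\tau+[0,\infty)e.$$
A constant mapping with a compact convex value is also nonexpansive, semi-compact and demi-closed, with a convex fixed point set. In either case $\Gamma$ is convex, contains $(U_1\xi,U_2\xi)$ for all $\xi\in Z_\tau$, and satisfies (2.3).

The mappings (2.2) are $\kappa$-contractions. Their ranges are relatively compact because $0\le f_\tau\le1$. Hence they are semi-compact and demi-closed. If $(x,y)\in\Gamma$, then $x=U_1\xi+\kappa\beta_1f_\tau(\xi)e_1$ and $y=U_2\xi'$ with $\xi,\xi'\in K_\tau$. Since $Ax=By=AU_1\xi'$, Lemma 2.2(3) forces $f_\tau(\xi)=0$. It follows that
$$\Gamma=(U_1Z_\tau\times U_2K_\tau)\cap\ker G,$$
which is nonempty and convex and satisfies (2.3). □

The next lemma is the main step.

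**Lemma 2.5** *Fix an algorithm of type* (P) *together with Family I or III, or an algorithm of type* (V) *together with Family II. There is a schedule $\tau$ with $Z_\tau\ne\emptyset$ such that, on the corresponding instance, $\{U_1^\dagger x_n\}$ almost surely does not converge weakly to a point of $Z_\tau$.*

*Proof* We run the algorithm with the same seed on the instances of all schedules, whether or not they are consistent. Let $Y_n^\tau=U_1^\dagger x_n$ in the run for $\tau$. Answers depend continuously on queries, so all queries and outputs are measurable functions of $\omega$.

*Step 1. A query sees only finitely many directions.* Consider a query to $R_i$ at $x$, posed to the instance of a schedule $\tau'$. We attach two vectors of $X$ to it.

* Put $\xi=U_i^\dagger x$ if $U_i$ is bounded below, and $\xi=0$ otherwise.
* Put $\zeta=U_i^*(z-p)$, where $p=P_{U_iK_{\tau'}}z$, for a query $(i,x,z)$ of type (P). Put $\zeta=0$ for type (V).

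Say that the query *detects* $(\eta,j)\in\mathcal E\times\mathbb N$ if
$$\langle\xi,b_j\rangle>\delta_\eta/4\quad\text{or}\quad\langle\zeta,b_j\rangle>\sigma_W(\zeta).$$
For fixed $\eta$ this happens for only finitely many $j$. Indeed, $b_j\rightharpoonup0$, and $\sigma_W(\zeta)=\sum_j2^{-j}|\langle\zeta,b_j\rangle|$ is positive unless all $\langle\zeta,b_j\rangle$ vanish. By dominated convergence, for fixed $\tau'$, $n$ and $\eta$,
$$\mathbb P\big(\text{one of the first $n$ queries in the run for $\tau'$ detects }(\eta,j)\big)\to0\quad(j\to\infty). \tag{2.4}$$

Suppose that $\tau'=\tau|m$ and that the query detects no pair $(\eta,j(\eta))$ with $\eta\in D\setminus D_m$. We claim that it has the same answer for $\tau$ and for $\tau'$.

By Lemma 2.3(3), $f_\tau(\xi)=f_{\tau'}(\xi)$, so the coefficient of $e_i$ in (2.1) or (2.2) is unchanged. This settles Family II. The mapping $R_2\equiv U_2\mathbb B$ does not depend on the schedule. In the remaining cases the answer for $\tau'$ is $p$ plus the unchanged multiple of $e_i$, if there is one, because $e_i\perp U_iX$. By Lemma 2.3(4), $p\in U_iK_\tau$ and
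$$\sup_{v\in U_iK_\tau}\langle z-p,v\rangle=\sigma_{K_\tau}(\zeta)=\sigma_{K_{\tau'}}(\zeta)=\langle z-p,p\rangle .$$
Thus $p=P_{U_iK_\tau}z$, which proves the claim.

*Step 2. Construction of the schedule.* For each $k\in\mathcal K$ we protect one equation $(k,t_k(n))$ at stage $n$. We start with $t_k(0)=1$ and write $a_k(n)=(-1)^{t_k(n)}$.

At stage $n\ge1$ the truncation $\tau|(n-1)$ is already determined, and so is the random vector
$$\bar Y_n=Y_n^{\tau|(n-1)}.$$
For each $q\le n$, using the signs $a_k=a_k(n-1)$, consider the sets
$$E_{q,l}=\Big\{\xi\in X:\ a_{q,l'}\,\xi_{q,l'}>\tfrac12\rho_{q,l'}\ \text{ for all }l'<l,\quad a_{q,l}\,\xi_{q,l}\le\tfrac12\rho_{q,l}\Big\},\qquad 1\le l\le q .$$
They are pairwise disjoint, so we can choose one $l$ with
$$\mathbb P(\bar Y_n\in E_{q,l})\le1/q. \tag{2.5}$$
We *switch* the index $k=(q,l)$: we let $t_k(n)$ be the element of $\{n+1,n+2\}$ whose parity is opposite to that of $t_k(n-1)$. For every index not switched at this stage, put $t_k(n)=t_k(n-1)$. Define
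$$D_n=\{(k,t):\ k=(q,l),\ q\le n,\ t\le n,\ t\ne t_k(n)\}.$$
This set is finite and contains $D_{n-1}$.

For each $\eta\in D_n\setminus D_{n-1}$ in turn, use (2.4) to choose an unused $j(\eta)$ with the following property. For every $1\le n'\le n$, the probability that one of the first $n'$ queries in the run for $\tau|(n'-1)$ detects $(\eta,j(\eta))$ is at most $2^{-n}\delta_\eta$. This completes stage $n$.

Let $\tau$ be the resulting schedule. We have
$$(k,t)\notin D\iff t_k(n)=t\text{ for all large }n. \tag{2.6}$$
At most one equation survives for each $k$, so $Z_\tau\neq\emptyset$.

Every $\eta\in D\setminus D_{n-1}$ was added at stage $n$ or later. Summing over these $\eta$, we see that outside an event of probability at most $2^{-n}$, none of the first $n$ queries in the run for $\tau|(n-1)$ detects any of the pairs $(\eta,j(\eta))$. By Step 1 and induction on the steps, the runs for $\tau$ and $\tau|(n-1)$ then agree through step $n$. Hence
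$$\mathbb P(Y_n^\tau\ne\bar Y_n)\le2^{-n}. \tag{2.7}$$

*Step 3. Failure of convergence.* Fix $q$. One index of the $q$th block is switched at every stage $n\ge q$. Let $l$ be the least number such that $(q,l)$ is switched infinitely often. For $l'<l$, the sequence $t_{q,l'}(n)$ is eventually constant; let $a_{l'}$ be the final value of $a_{q,l'}(n)$. By (2.6),
$$a_{l'}\xi_{q,l'}=\rho_{q,l'}\quad\text{for all }\xi\in Z_\tau\text{ and }l'<l. \tag{2.8}$$
Put
$$E^\pm=\Big\{\xi:\ a_{l'}\xi_{q,l'}>\tfrac12\rho_{q,l'}\ \text{ for all }l'<l,\quad \pm\xi_{q,l}\le\tfrac12\rho_{q,l}\Big\}.$$
The sign of $(q,l)$ changes at each of its switches. So each of $E^+$ and $E^-$ is the set chosen in (2.5) at infinitely many stages. By (2.7) and Fatou's lemma,
$$\mathbb P(Y_n^\tau\in E^\pm\text{ for all large }n)\le\liminf_{n\to\infty}\mathbb P(Y_n^\tau\in E^\pm)\le1/q .$$

Suppose that $Y_n^\tau\rightharpoonup\xi\in Z_\tau$. By (2.8), the sequence eventually stays in $E^+$ if $\xi_{q,l}\le0$, and in $E^-$ if $\xi_{q,l}\ge0$. The seeds for which such convergence occurs therefore lie in an event of probability at most $2/q$. Since $q$ is arbitrary, they lie in a null event. □

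**Theorem 2.6** *Let $\dim\ker G=\infty$ and $\varepsilon>0$. Every algorithm of type* (P) *or* (V) *is defeated by an admissible instance of SEP* (1.1) *in which each $R_i$*

(1) *is nonexpansive, demi-closed and semi-compact;*

(2) *has a convex fixed point set;*

(3) *takes as values translates of a single closed convex set of diameter at most $\varepsilon$.*

*For type* (P)*, the values can be taken compact.*

*Proof* Choose $\theta\le\min\{1,\varepsilon/2\}$. Use Family I for type (P) and Family II for type (V), with the schedule of Lemma 2.5. The stated properties follow from the construction and Lemma 2.4. If $w_n\rightharpoonup(x,y)\in\Gamma$, then $U_1^\dagger x_n\rightharpoonup U_1^\dagger x\in Z_\tau$ by (2.3). By Lemma 2.5, this almost surely does not happen. □

Taking $A=B=0$ and $H_2=\{0\}$ gives the same conclusion for the fixed point problem of a single nonexpansive mapping on an infinite-dimensional Hilbert space. The mapping (2.1) has unbounded range. For nonzero $A$ and $B$, neither a bounded range nor contractivity helps.

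**Theorem 2.7** *Let $A\ne0$, $B\neq0$, $\dim\ker G=\infty$ and $\kappa\in(0,1)$. Every algorithm of type* (P) *is defeated by an admissible instance of SEP* (1.1) *in which both mappings are $\kappa$-contractions with compact convex values and relatively compact ranges.*

*Proof* Apply Lemmas 2.4 and 2.5 to Family III, as in the preceding proof. □

In Theorem 2.7 the set $\Gamma$ is convex, but the individual fixed point sets need not be.

## 3 Iterative algorithms for MSSEP

In this section we show that the condition $\dim\ker G=\infty$ is the exact boundary. The positive results use a standard penalty argument.

For an admissible instance of MSSEP (1.2), $\Gamma$ is closed by demi-closedness. It therefore has a unique point $p^*$ of least norm. For $w=(x,y)$ put
$$r(w)=\sum_{j=1}^N\big[d(x,R_1^jx)+d(y,R_2^jy)\big],\qquad\psi_n(w)=\|w\|+n\,r(w).$$
One value of $r$ costs $2N$ queries of either type. A quasi-nonexpansive mapping with a fixed point $p$ satisfies $d(x,Rx)\le\|x-p\|+d(p,Rx)\le2\|x-p\|$. Hence
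$$r(w)\le4N\|w-p^*\|. \tag{3.1}$$

**Algorithm 3.1** Suppose that $\dim\ker G<\infty$. For each $n$, fix a finite ordered $n^{-2}$-net contained in $\{w\in\ker G:\|w\|\le n\}$. Let $w_n$ be the first minimizer of $\psi_n$ on this net.

Its convergence rests on the following lemma.

**Lemma 3.2** *For an admissible instance, if $w_n\in\ker G$ and $\limsup_n\psi_n(w_n)\le\|p^*\|$, then $w_n\to p^*$ strongly.*

*Proof* The sequence is bounded and $r(w_n)\to0$. Every weak cluster point lies in $\Gamma$ by demi-closedness and has norm at most $\|p^*\|$, so it equals $p^*$. Thus $w_n\rightharpoonup p^*$. Since $\limsup\|w_n\|\le\|p^*\|$, the convergence is strong. □

**Theorem 3.3** *Fix $A$, $B$ and $N\ge1$. The following are equivalent.*

(1) *The subspace $\{(x,y):Ax=By\}$ is finite-dimensional.*

(2) *Some deterministic algorithm of type* (P) *converges strongly to the minimum-norm solution of every admissible instance of MSSEP* (1.2)*.*

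(3) *Some algorithm, of either type, is defeated by no admissible instance whose mappings are nonexpansive and semi-compact and have convex fixed point sets.*

*Proof* Assume (1). For $n\ge\|p^*\|$, the net in Algorithm 3.1 has a point within $n^{-2}$ of $p^*$. By (3.1),
$$\psi_n(w_n)\le\|p^*\|+n^{-2}+4N/n,$$
and Lemma 3.2 gives (2). Clearly (2) implies (3).

If (1) fails, restrict a given algorithm to the instances with $R_i^j=R_i$ for all $j$. It becomes an algorithm for the SEP, and Theorem 2.6 shows that (3) fails. □

In infinite dimensions, one more passage to the limit is enough.

**Theorem 3.4** *For arbitrary $A,B$ there is a deterministic rule that computes points $w_{k,n}$, each from finitely many queries of type* (P)*, such that $\lim_{k\to\infty}\lim_{n\to\infty}w_{k,n}=p^*$ strongly for every admissible instance of MSSEP* (1.2)*.*

*Proof* Fix a dense sequence $\{z_t\}$ in $\ker G$. Let $w_{k,n}$ be the first $z_t$, $t\le n$, with
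$$\psi_k(z_t)\le\min_{s\le n}\psi_k(z_s)+1/k.$$
Its index is nondecreasing in $n$. It never exceeds any $t_0$ with $\psi_k(z_{t_0})\le\inf_s\psi_k(z_s)+1/k$. So $w_{k,n}$ is eventually equal to some $w_k$. By density and (3.1),
$$\psi_k(w_k)\le\inf_s\psi_k(z_s)+1/k\le\|p^*\|+1/k.$$
Now apply Lemma 3.2. □

Finally, for the instances of Theorem 2.6, iteration (1.3) does converge for a suitable choice of $v_n$. The obstruction is that no algorithm can always find such a choice. Selections of quasi-nonexpansive mappings were already studied in [16], and no priority is claimed for the following observation.

**Proposition 3.5** *Consider an admissible instance of SEP* (1.1) *with semi-compact mappings and convex fixed point sets. Let $\gamma>0$, $\gamma\|G\|^2<2$ and $\alpha_n=1/2$. There is a selection $T$ of $R$ such that* (1.3) *with $v_n=Tu_n$ converges strongly to a solution from every starting point.*

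*Proof* Fix $x\in H_i$. The function $\phi(v,p)=\|v-p\|^2-\|x-p\|^2$ on $R_ix\times\operatorname{Fix}(R_i)$ is convex and weakly lower semicontinuous in $v$, and affine and continuous in $p$. Quasi-nonexpansiveness gives $\min_v\phi(v,p)\le0$ for each $p$. By Lemma 1.4, there is $T_ix\in R_ix$ with $\|T_ix-p\|\le\|x-p\|$ for all $p\in\operatorname{Fix}(R_i)$.

Take $T=(T_1,T_2)$. By Lemma 1.3, $\|w_n-p\|$ is nonincreasing for each $p\in\Gamma$, and $Gw_n\to0$, $u_n-v_n\to0$. In particular $u_n-w_n\to0$. Semi-compactness and demi-closedness give a strong cluster point of $\{w_n\}$ in $\Gamma$. By monotonicity, the whole sequence converges to it. □

## 4 Iterative algorithms for SEP with finite-valued mappings

In this section we measure the cost of dropping the endpoint condition when the values are finite sets and are revealed completely. We normalize $\|G\|\le1$.

Let $\mathcal F_m(\Delta)$ be the class of instances of (1.1) with a solution of norm at most $\Delta$, whose mappings are quasi-nonexpansive and demi-closed, have convex fixed point sets, and have at most $m$ points in each value. Call $(x,y)$ an *$\varepsilon$-solution* if
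$$\max\{d(x,R_1x),\ d(y,R_2y),\ \|Ax-By\|\}\le\varepsilon .$$
Let $n_m(\Delta,\varepsilon)$ be the least $n$ for which some algorithm of type (V) outputs an $\varepsilon$-solution at step $n$, with probability at least $1/2$, on every instance in $\mathcal F_m(\Delta)$.

**Algorithm 4.1** Put $L_0=\lceil4\Delta^2/\varepsilon^2\rceil$. Run (1.3) with $w_0=0$, $\gamma=1$ and $\alpha_n=1/2$, following every possible choice of the $v_n$. Return an $\varepsilon$-solution among the resulting points $u_n$, $n<L_0$.

This exhaustive search is optimal up to a constant factor in the exponent.

**Theorem 4.2** *Let $\|G\|\le1$, $\dim\ker G=\infty$, $m\ge2$ and $\Delta,\varepsilon>0$. Then*
$$\frac1{136}\,m^{\lfloor\Delta^2/(608\varepsilon^2)\rfloor}-1\ \le\ n_m(\Delta,\varepsilon)\ \le\ m^{2\lceil4\Delta^2/\varepsilon^2\rceil}.$$
*Under the endpoint condition, $2\lceil4\Delta^2/\varepsilon^2\rceil$ queries suffice.*

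*Proof* Let $p\in\Gamma$ with $\|p\|\le\Delta$. One branch of Algorithm 4.1 always takes a point $v_n\in Ru_n$ nearest to $p$, and on it $\|v_n-p\|\le\|u_n-p\|$. Also $\|Gu_n\|=\|(I-GG^*)Gw_n\|\le\|Gw_n\|$. By Lemma 1.3, $\|w_n-p\|^2$ drops by more than $\varepsilon^2/4$ on this branch whenever $u_n$ is not an $\varepsilon$-solution. This cannot happen $L_0$ times. The search uses at most $2\sum_{n<L_0}m^{2n}\le m^{2L_0}$ queries. Under the endpoint condition, the argument applies to any single branch.

For the lower bound we rescale so that $\varepsilon=1/4$. The exponent is then $L=\lfloor\Delta^2/38\rfloor$, and we may assume $L\ge1$. Use Lemma 2.2, and let $R_2y=\{y\}$.

Take the complete $m$-ary tree of depth $L$, with its nodes in a fixed order. In $U_1X$ choose an orthonormal family consisting of a vector $e_\nu$ for each non-root node $\nu$ and a further vector $e'_\lambda$ for each leaf $\lambda$. Put $e_{\rm root}=0$. Write $x=x'+x''$, where $x'$ is the projection of $x$ onto the span of the $e_\nu$, and let $x_\nu=\langle x,e_\nu\rangle$. For a leaf $\lambda$, let $z_\lambda$ be the sum of the $e_\nu$ along the path to $\lambda$, and put
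$$p_\lambda=z_\lambda+Me'_\lambda,\qquad M^2=18L.$$
Then $\|z_\lambda\|^2=L$ and $\|p_\lambda\|^2=19L$.

Define $R^0x$ by the first of the following rules that applies.

(a) If $\|x\|^2>76L$, let $R^0x=\{0\}$.

(b) If $\|x'\|>\sqrt L+1$, let $R^0x=\{\sqrt L\,x'/\|x'\|+x''\}$.

(c) If some $x_\nu\in[\frac13,\frac23]$, take the first such $\nu$ and let $R^0x=\{x\pm\frac23e_\nu\}$.

(d) Start at the root, and keep moving to the first child $\mu$ with $x_\mu>\frac23$ until this is impossible. Let $\nu$ be the last node reached. If $\nu$ is a leaf, let $R^0x=\{x-\frac13e_\nu\}$. Otherwise let $R^0x=\{x+\frac13(e_\mu-e_\nu):\mu\text{ a child of }\nu\}$.

In every case $d(x,R^0x)\ge1/3$.

Let $\Omega_\lambda$ be the set of $x$ with $\|x\|^2\le76L$ for which either $\langle x,e'_\lambda\rangle>M/4$, or rule (d) applies and ends at $\lambda$. Since $76L/(M/4)^2<68$, Bessel's inequality shows that each $x$ lies in at most $67+1=68$ of these sets. Define
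$$R^\lambda x=\{0,p_\lambda\}\quad(x\in\Omega_\lambda),\qquad R^\lambda x=R^0x\quad(x\notin\Omega_\lambda).$$

We have $p_\lambda\in\Omega_\lambda$, and $\|x\|>2/3$ on $\Omega_\lambda$. So $d(x,R^\lambda x)<1/3$ implies $x\in\Omega_\lambda$ and $d(x,R^\lambda x)=\|x-p_\lambda\|$. Hence $\operatorname{Fix}(R^\lambda)=\{p_\lambda\}$ and $R^\lambda$ is demi-closed.

Next we verify that
$$\tilde H(R^\lambda x,\{0,p_\lambda\})\le\|x-p_\lambda\|. \tag{4.1}$$
This is trivial on $\Omega_\lambda$. In case (a) it holds because $\|x\|>2\|p_\lambda\|$. Let $x\notin\Omega_\lambda$ fall under (b), (c) or (d). Each $v\in R^0x$ has $v''=x''$ and $\|v'\|\le3\sqrt L$. Since $\langle x,e_\lambda'\rangle\le M/4$,
$$\|v\|^2\le9L+\|x''\|^2\le\|x''-Me'_\lambda\|^2\le\|x-p_\lambda\|^2 .$$
It remains to find one $v\in R^0x$ with $\|v-p_\lambda\|\le\|x-p_\lambda\|$.

In case (b), $v'$ is the projection of $x'$ onto a ball containing $z_\lambda$, so $v$ works. In case (c), the $\nu$th coordinate of $p_\lambda$ is $0$ or $1$, and the step towards it works. In case (d), choose a vector $u$ as follows.

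* If $\nu$ is a leaf, then $\nu\neq\lambda$; take $u=-e_\nu$.
* If $\nu$ is a proper ancestor of $\lambda$, take $u=e_\mu-e_\nu$, where $\mu$ is the child on the path to $\lambda$.
* Otherwise take $u=e_\mu-e_\nu$ for any child $\mu$.

Here $x_\mu<\frac13$ for every child $\mu$ of $\nu$, and $x_\nu>\frac23$ unless $\nu$ is the root. So in each case $\langle p_\lambda-x,u\rangle\ge\frac13$ and $\|u\|^2\le2$. The point $v=x+u/3\in R^0x$ satisfies
$$\|v-p_\lambda\|^2-\|x-p_\lambda\|^2=-\tfrac23\langle p_\lambda-x,u\rangle+\tfrac19\|u\|^2\le0 .$$
This proves (4.1).

By Lemma 2.2, $U_1^{-1}p_\lambda\in\ker G$ solves the SEP for $(R^\lambda,R_2)$, and its squared norm is at most $38L\le\Delta^2$. Thus $(R^\lambda,R_2)\in\mathcal F_m(\Delta)$.

Run any algorithm for $n$ steps on $(R^0,R_2)$, and choose $\lambda$ uniformly among the $m^L$ leaves, independently of the seed. With probability at least $1-68(n+1)m^{-L}$, neither the queries to the first mapping nor the output $x_n$ lie in $\Omega_\lambda$. The run on $(R^\lambda,R_2)$ is then identical, and $d(x_n,R^\lambda x_n)\ge1/3>\varepsilon$. Success with probability at least $1/2$ for every $\lambda$ therefore requires $n+1\ge m^L/136$. □

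The mappings $R^\lambda$ are discontinuous, and the lower bound is not asserted for finite-valued nonexpansive mappings.
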